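\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{Separable matrix pencils for the gamma function on a coarse grid need quadratically many samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cuyt and Lee gave matrix pencils that reconstruct an $n$-term sum of exponential, trigonometric, Chebyshev or Gaussian building blocks from $O(n)$ samples at a freely chosen scale $\sigma$. For sums $\sum_{i=1}^n\alpha_i\Gamma(z+\phi_i)$ their pencil is tied to $\sigma=1$. We determine the cost of a larger integer scale for separable pencils. These are pencils whose entries are linear in the samples and to which the $n$ terms contribute independent blocks of a common, arbitrary size.

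In Section 3 we construct such a pencil from at most $2\sigma n^2$ consecutive samples at step $\sigma$. For generic parameters its finite eigenvalues are exactly the $\phi_i$.

In Section 4 we prove that every separable pencil built from $N$ consecutive samples at step $\sigma\ge2$ has $N\ge n^2/(\sigma+1)$ and order at least $n(n+1)/2$. So for fixed $\sigma\ge 2$ the optimal number of samples and the optimal order are both $\Theta(n^2)$, although for positive real arguments $2n$ samples determine the sum. A superlinear bound persists when shifted runs of samples are added, as long as some residue class modulo $\sigma$ is missed.

Section 5 illustrates the results.
\end{abstract}

\section{Introduction}

The reconstruction of an exponential sum $\sum_{i=1}^n\alpha_i\exp(\phi_it)$ from $2n$ equidistant samples goes back to de Prony \cite{Prony}. In the matrix pencil method \cite{HS} the $\phi_i$ are obtained from the eigenvalues of a pair of Hankel matrices. The method works because each term contributes a matrix of rank one and these contributions are independent. This remains true when only every $\sigma$-th sample is kept, a freedom that is used for reconditioning and superresolution \cite{CL20}.

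Prony's method has been extended to other polynomial bases \cite{LS} and to eigenfunctions of linear operators \cite{SP}, and an algebraic framework is given in \cite{KRO}. Cuyt and Lee \cite{CL} supplied pencils with a selectable scale $\sigma$ for many building blocks; see also \cite{CL26}. Their concluding table lists ten families. Nine are handled at every scale with at most $4n+2$ samples. The tenth is
\begin{equation}\label{model}
f(z)=\sum_{i=1}^n\alpha_i\Gamma(z+\phi_i),\qquad \alpha_i\in\C\setminus\{0\},\quad \phi_i\in\C\text{ distinct},
\end{equation}
for which they obtain an $n\times n$ pencil from $2n$ samples at $\sigma=1$. The entry for $\sigma>1$ is crossed out.

We show that for separable pencils, defined in Section 2.2, the missing entry is $\Theta(n^2)$ for every fixed $\sigma\ge2$. The lower bound assumes no Hankel or Toeplitz structure, and it allows each term to contribute a block of any size. It follows from a rank inequality. If a matrix of linear forms in $N$ consecutive samples at step $\sigma\ge 2$ has rank at most $r$ on every single gamma function, then on all data its rank is at most
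\begin{equation}\label{intro}
r\cdot\min\left\{\sqrt{(\sigma+1)N},\ 2r-1\right\}.
\end{equation}
For fixed $\sigma$, both terms in the minimum are sharp up to constant factors.

In algebraic complexity, an inequality such as \eqref{intro} is called a barrier for rank methods \cite{EGOW}; see \cite{Lov} for a recent one concerning tensors. The closest general result that we know of is the cactus barrier \cite{Gal,Buc}. In our problem the single terms form a curve, and the cactus barrier gives the bound $r\lceil N/2\rceil$. This says no more than that $2n$ parameters need about $2n$ samples. Inequality \eqref{intro} replaces $N/2$ by $O(\sqrt N)$ for an explicit rational curve.

The proofs are self-contained, but several of their ideas are borrowed. We use subspaces of maximal slope as in \cite{HN}, and elementary transformations as in Langton's semistable reduction \cite{Lan}. The count in Lemma 4 is inspired by lower bounds for locally decodable codes \cite{KT}. Lemma 5 combines a Wronskian count of the kind used for subspace designs \cite{GK} with the independence of shifted powers under P\'olya's condition \cite{GMK}. The construction exploits the known trade-off between the order and the degree of a recurrence \cite{CK,Kau}.

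\section{Gamma function fitting}

We first fix the sampling schemes and the class of pencils.

\subsection{Scale and shift scheme}

Choose $z_0\in\C$ such that no $x_i:=z_0+\phi_i$ is a pole of $\Gamma$. The complex shift used in \cite[Section 6.2]{CL} is absorbed in $z_0$. With $(x)_k=x(x+1)\cdots(x+k-1)$, the samples are
\begin{equation}\label{samples}
f_k:=f(z_0+k)=\sum_{i=1}^n\alpha_i\Gamma(x_i)\,(x_i)_k,\qquad k\in J,
\end{equation}
where $J\subset\{0,\ldots,D\}$ has $N$ elements. The \emph{coarse scheme} at scale $\sigma$ is $J=\{0,\sigma,\ldots,(N-1)\sigma\}$. A scale and shift scheme adds runs $\tau,\tau+\sigma,\tau+2\sigma,\ldots$ with integer $\tau$.

We need the classical fact \cite{Kar} that
\begin{equation}\label{TP}
\det\big(\Gamma(h\sigma+\xi_j)\big)_{h,j=0}^{R-1}\ne0\qquad\text{for distinct }\xi_0,\ldots,\xi_{R-1}>0 .
\end{equation}
Indeed, a real null vector would give a nonzero combination of the powers $t^{\xi_j-1}$ that is orthogonal on $(0,\infty)$, with weight $e^{-t}$, to all polynomials in $t^\sigma$ of degree below $R$. By Descartes' rule the combination has fewer than $R$ sign changes. One of these polynomials therefore has the same sign pattern, a contradiction.

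Applying \eqref{TP} to the difference of two sums shows that, among sums with all $x_i>0$, the function \eqref{model} is determined by $2n$ coarse samples at every scale. So the cost established below is not caused by aliasing.

\subsection{Separable pencils}

A \emph{sample matrix} is a matrix $M(f)=\sum_{k\in J}f_kM_k$, square or rectangular, with constant complex matrices $M_k$. The $M_k$ may depend on $n$, $J$ and $z_0$. The \emph{block size} of $M$ is
$$r:=\max_\phi\ \rank M\big(\Gamma(\cdot+\phi)\big).$$
For $f$ as in \eqref{model} we have $\rank M(f)\le nr$. We say that $M$ \emph{resolves $n$ terms} if $r\ge1$ and equality holds for at least one such $f$. A pencil $(A,B)$ of sample matrices is \emph{separable} for $n$ terms if $B$, or some $A-\lambda B$, resolves $n$ terms.

In particular, a regular pencil of order $nr$ is separable if it factorizes as
\begin{equation}\label{sep}
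A-\lambda B=V\,\diag(\alpha_1I_r,\ldots,\alpha_nI_r)\,W(\lambda),
\end{equation}
where the $i$-th block column of $V$ and the $i$-th block row of $W(\lambda)$ depend only on $\phi_i$. All pencils in \cite{CL} have this form, with $r=1$. Writing a cosine as two exponentials gives an example with $r=2$. Our lower bounds say nothing about pencils that are not separable, or about matrices that depend nonlinearly on the samples.

Let $K=\C(x)$, and let $\mathcal P_J$ be the $\C$-span of the $(x)_k$ with $k\in J$. By \eqref{samples}, $r$ is the rank over $K$ of
\begin{equation}\label{Pmat}
P(x):=\sum_{k\in J}(x)_kM_k,
\end{equation}
whose entries lie in $\mathcal P_J$. For a constant row $\xi$ and a constant column $\chi$, we have $\xi P\chi=0$ if and only if $\xi M_k\chi=0$ for all $k$.

\subsection{Block size one}

For $r=1$ the obstruction is easy to see. Suppose that $J$ contains no two adjacent integers. Then every element of $\mathcal P_J$ of degree $d$ is a multiple of
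$$x^d+\tbinom d2x^{d-1}+\cdots .$$
If $r=1$ and $M$ resolves two terms, then $P=uv^T$, where the entries of $u$, and those of $v$, span $\C$-spaces of dimension at least two. These spaces contain elements $u_1,u_2$ of degrees $a\ne a'$ and $v_1,v_2$ of degrees $b\ne b'$. Comparing second coefficients in $(u_1v_1)(u_2v_2)=(u_1v_2)(u_2v_1)$ gives
$$\tbinom{a+b}2+\tbinom{a'+b'}2=\tbinom{a+b'}2+\tbinom{a'+b}2 .$$
This means $(a-a')(b-b')=0$, a contradiction. So no number of coarse samples supports a pencil with block size one for $n\ge2$. We now show that larger blocks do work.

\section{A pencil at every scale}

\subsection{Auxiliary values}

Define
$$F_0(z):=f(z),\qquad F_{j+1}(z):=\frac1\sigma\big(F_j(z+\sigma)-(z)_\sigma F_j(z)\big).$$
For $\sigma=1$ this is the recursion of \cite{CL}. The value $F_j(z)$ is a combination of $f(z),f(z+\sigma),\ldots,f(z+j\sigma)$ with polynomial coefficients, the last of which is $\sigma^{-j}$. Moreover,
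$$F_j(z)=\sum_{i=1}^n\alpha_iQ_j(z;\phi_i)\,\Gamma(z+\phi_i),$$
where $Q_0=1$ and
$$\sigma Q_{j+1}(z;\phi)=(z+\phi)_\sigma Q_j(z+\sigma;\phi)-(z)_\sigma Q_j(z;\phi).$$
By induction, $Q_j$ has degree at most $j(\sigma-1)$ in $z$, and the coefficient $c_j(\phi)$ of $z^{j(\sigma-1)}$ satisfies
\begin{equation}\label{lead}
c_0=1,\qquad c_{j+1}(\phi)=\big(\phi+j(\sigma-1)\big)c_j(\phi).
\end{equation}

\subsection{Generalized eigenvalue formulation}

Let $n,\sigma\ge2$ and put
$$\rho:=(\sigma-1)(2n-1),\qquad r:=\rho+1,\qquad G_j(z):=z^{\rho-j(\sigma-1)}F_j(z),\quad 0\le j\le n .$$
The rows of $A$ and $B$ are indexed by the points $z_h=z_0+h\sigma$, $0\le h<nr$. The columns are the following functions, evaluated at these points:
$$\begin{array}{l|c|c}
\text{column index}&A&B\\ \hline
k,j\ge0,\quad k+j(\sigma-1)<\rho&z^kF_j(z)&0\\
0\le j<n&G_{j+1}(z)-j(\sigma-1)G_j(z)&G_j(z)
\end{array}$$
The first group has $\sum_{j=0}^{2n-2}(\sigma-1)(2n-1-j)=n\rho$ columns, so $A$ and $B$ are square of order $nr$. Only $F_0,\ldots,F_{2n-2}$ occur. Hence the pencil uses
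$$N=nr+2n-2\le2\sigma n^2$$
consecutive coarse samples.

Two further matrices have an index $(i,k)$ with $1\le i\le n$. Let $V$ have the entry $z_h^k\,\Gamma(z_h+\phi_i)$ in row $h$ and column $(i,k)$, for $0\le k\le\rho$. Let $C$, of order $n\rho$, have in row $(i,k)$ and column $(k',j)$ the coefficient of $z^k$ in $z^{k'}Q_j(z;\phi_i)$. Here $0\le k<\rho$, and $(k',j)$ runs through the first group.

\begin{theorem}\label{upper}
The pencil $(A,B)$ factorizes as in \eqref{sep}, and
$$\det(A-\lambda B)=\pm\det V\,\det C\,\prod_{i<j}(\phi_j-\phi_i)\prod_{i=1}^n\alpha_i^r(\phi_i-\lambda).$$
For $(\phi_1,\ldots,\phi_n)$ outside an algebraic hypersurface, $\det V\det C\neq0$. The pencil is then regular, and its finite eigenvalues are exactly $\phi_1,\ldots,\phi_n$. In particular, it is separable for $n$ terms.
\end{theorem}

\begin{proof}
Each column of $A-\lambda B$ consists of the values of a function
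$$\sum_{i=1}^n\alpha_i\,q(z;\phi_i)\,\Gamma(z+\phi_i)$$
with $q$ of degree at most $\rho$ in $z$. Collecting the coefficients of the $q(z;\phi_i)$ in $W(\lambda)$ gives \eqref{sep}. By \eqref{lead}, the coefficient of $z^\rho$ is $0$ in the first group and $(\phi_i-\lambda)c_j(\phi_i)$ in the second. After a permutation of rows,
$$W(\lambda)=\begin{pmatrix}C&*\\0&\big((\phi_i-\lambda)c_j(\phi_i)\big)_{i,j}\end{pmatrix}.$$
Since $c_j$ is monic of degree $j$, the determinant formula follows.

The determinant of $V$ is $\prod_i\Gamma(x_i)^r$ times a polynomial in the $\phi_i$. The functions $z^k\Gamma(z+\phi)$ and the functions $\Gamma(z+\phi+k)$, for $0\le k\le\rho$, span the same space. So by \eqref{TP}, $\det V\ne0$ whenever all $x_i>0$ and no two of them differ by an integer of modulus at most $\rho$. Lemma \ref{regular} in the appendix shows that $\det C$ is a nonzero polynomial as well.
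\end{proof}

The eigenvalues are the $\phi_i$ themselves, so no shift is needed to identify them.

\subsection{Linear parameters and sparsity}

The $\alpha_i$ follow from the interpolation conditions at the $z_h$. Their coefficient matrix consists of $n$ columns of $V$ and so has full rank. For a sum with fewer terms, keep only the corresponding blocks in \eqref{sep}. This shows that the pencil also reveals the sparsity.

\begin{corollary}
For a generic sum of $\nu\le n$ terms and $\lambda\notin\{\phi_1,\ldots,\phi_\nu\}$, we have $\rank(A-\lambda B)=\nu r$.
\end{corollary}

\section{Lower bounds}

Throughout this section $\sigma\ge2$, and $J\subset\{0,\ldots,D\}$ is a set of $N$ indices that meets $m<\sigma$ residue classes modulo $\sigma$. We put
$$\beta:=\lceil N^{1/m}\rceil,\qquad \kappa:=m\sqrt{\beta^{m-1}(D+N)} .$$
For $m=1$ this is $\kappa=\sqrt{D+N}$.

\subsection{The rank inequality}

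Let $U\ne0$ be a finite-dimensional $\C$-space of row vectors over $K$. Its \emph{rank} is the dimension over $K$ of its $K$-span. Its \emph{slope} is $\dim_\C U/\rank U$. We call $U$ \emph{semistable} if no nonzero $\C$-subspace has a larger slope. The following statement is proved in the appendix.

\begin{theorem}\label{key}
Let $U\subset\mathcal P_J^{\,w}$ be semistable, with rank $r$ and slope $\mu$. Suppose that no nonzero constant column $\chi\in\C^w$ satisfies $U\chi=0$. Then
$$\mu w\le r\kappa^2 .$$
If $m=1$ and $\mu>r$, then also $w\le r(2r-1)$.
\end{theorem}

So many independent rows force few independent columns. Splitting off semistable pieces extends this to arbitrary matrices.

\begin{theorem}\label{main}
Let $M$ be a sample matrix on $J$ with block size $r\ge1$. For all data $(f_k)_{k\in J}\in\C^N$,
$$\rank M(f)\le r\kappa .$$
If $m=1$, then also $\rank M(f)\le r(2r-1)$.
\end{theorem}

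\begin{proof}
Let $c=\kappa$, or let $m=1$ and $c=2r-1$. We prove the following by induction on $r'\le r$. If $P$ has entries in $\mathcal P_J$ and rank $r'$ over $K$, then there are spaces $\Xi$ of constant rows and $H$ of constant columns with
$$\Xi PH=0,\qquad \codim\Xi+\codim H\le cr' .$$
Applied to \eqref{Pmat}, this gives $\Xi M(f)H=0$ for all data, and hence $\rank M(f)\le cr$.

Let $U$ be the $\C$-span of the rows of $P$. If $\dim U\le cr'$, take for $\Xi$ the constant left kernel of $P$ and for $H$ the whole space. This covers $r'=0$.

Otherwise choose a subspace $U_1\subset U$ of maximal slope $\mu$. Then $U_1$ is semistable and $\mu>c$. Let $r_1\ge1$ be its rank, and let $w$ be the codimension of $H_1=\{\chi:U_1\chi=0\}$. After a constant change of columns, $U_1$ is supported on $w$ columns and satisfies the hypotheses of Theorem \ref{key} there. If $c=\kappa$, then $w\le r_1\kappa^2/\mu\le cr_1$. If $c=2r-1$, then $\mu>r_1$, and so $w\le r_1(2r_1-1)\le cr_1$.

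Restriction to $H_1$ annihilates the $K$-span of $U_1$. The restricted matrix therefore has rank at most $r'-r_1$, and the induction hypothesis applies to it.
\end{proof}

\subsection{The coarse scheme}

Here $m=1$ and $D+N=(\sigma+1)N-\sigma$, so Theorem \ref{main} gives \eqref{intro}. Setting $\rank M(f)=nr$ yields the main lower bound.

\begin{corollary}\label{coarse}
Let $\sigma\ge2$. If a sample matrix on $N$ consecutive coarse samples resolves $n$ terms, then
$$N\ge\frac{n^2+\sigma}{\sigma+1},\qquad r\ge\frac{n+1}2 .$$
In particular, it has at least $n(n+1)/2$ rows and at least as many columns. The bounds on $r$ and on the size hold for every finite set of samples in one residue class modulo $\sigma$.
\end{corollary}

The corollary also covers a pencil $(A,B)$ in which $A$ uses arbitrary shifted samples, provided that $B$ resolves $n$ terms and is filled with coarse samples. This is how the nine multiscale pencils of \cite{CL} are organized. Exact independence of the blocks is not essential either. If $\rank M(f)\ge\theta nr$ for some $f$, then the bounds on $N$ and $r$ hold with $\theta n$ in place of $n$.

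\subsection{Adding shifts}

One may also mix coarse and shifted samples in the same matrix. If each residue class in use is sampled in one run that starts below $\sigma$, then $D\le\sigma N$. With $\beta\le2N^{1/m}$, Theorem \ref{main} gives the following.

\begin{corollary}\label{shifts}
Let $J$ meet $m<\sigma$ residue classes modulo $\sigma$, and let $D\le\sigma N$. If a sample matrix on $J$ resolves $n$ terms, then
$$N\ge\left(\frac{n^2}{2^{m-1}m^2(\sigma+1)}\right)^{m/(2m-1)} .$$
\end{corollary}

For fixed $\sigma\ge3$ and one shift, this is $N=\Omega(n^{4/3})$. Among the schemes with $D\le\sigma N$ and fixed $\sigma$, a linear number of samples is possible only if all $\sigma$ residue classes are visited.

\subsection{Pochhammer basis}

Since $\Gamma(z)(z)_k=\Gamma(z+k)$, a sparse polynomial in the Pochhammer basis \cite{LS} becomes a sum \eqref{model} after multiplication by $\Gamma(z)$. Let $z_0$ not be a pole of $\Gamma$. If $P(z_0+k)$ has rank at most $r$ for infinitely many integers $k$, then $P$ has rank at most $r$ over $K$. So Corollaries \ref{coarse} and \ref{shifts} also hold for the Pochhammer basis, when the degrees are not bounded in advance.

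\section{Illustrations}

\subsection{Two terms at scale two}

For $n=\sigma=2$ the pencil has order $8$ and uses $f_0,f_2,\ldots,f_{18}$. The row of $A-\lambda B$ at $z=z_h$ is
$$\big(F_0,\ zF_0,\ z^2F_0,\ F_1,\ zF_1,\ F_2,\ z^2F_1-\lambda z^3F_0,\ zF_2-(1+\lambda)z^2F_1\big).$$
The recursion gives
\begin{align*}
Q_1&=\phi z+\tfrac12\phi(\phi+1),\\
Q_2&=\phi(\phi+1)z^2+(\phi^3+3\phi^2+\phi)z+\tfrac14\phi^2(\phi+1)(\phi+5).
\end{align*}
With $\delta=\phi_1-\phi_2$ one finds $\det C=\pm\delta^3(\delta^2-1)/4$. So for $x_1,x_2>0$ the pencil is regular exactly when $\delta\notin\{0,\pm1,\pm2,\pm3\}$.

\subsection{One hundred terms}

Let $n=100$ and $\sigma=2$. For positive real $x_i$, the sum is determined by $200$ coarse samples. Every separable pencil on the coarse scheme needs at least $3334$ samples and has order at least $5100$. The pencil of Theorem \ref{upper} uses $20198$ samples and has order $20000$. At $\sigma=2$ and for large $n$, the upper and lower bounds differ by a factor of about $6$ for the samples and about $4$ for the order.

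\section{Conclusion}

The table summarizes the cost of a separable pencil for $n\ge2$ gamma functions. The upper bounds in the last two rows are for generic parameters. The last row assumes $2\le m<\sigma$ and $D\le\sigma N$, with $\sigma$ fixed.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
scheme&\multicolumn{2}{c|}{\# samples}&\multicolumn{2}{c|}{order}\\ \cline{2-5}
&necessary&sufficient&necessary&sufficient\\ \hline
$\sigma=1$ \cite{CL}&$2n$&$2n$&$n$&$n$\\ \hline
$\sigma\ge2$, coarse&$n^2/(\sigma+1)$&$2\sigma n^2$&$n(n+1)/2$&$2(\sigma-1)n^2$\\ \hline
$m$ residue classes&$\Omega(n^{2m/(2m-1)})$&$2\sigma n^2$&$n$&$2(\sigma-1)n^2$\\ \hline
\end{tabular}
\end{center}

We have not determined how the constants depend on $\sigma$, nor the exact exponent for $m\ge2$. The conditioning of the new pencil has not been studied here.

\section*{Appendix}

Lemmas \ref{gauge}--\ref{wronski} prove Theorem \ref{key}, whose notation and hypotheses we keep. Lemma \ref{regular} completes the proof of Theorem \ref{upper}.

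The plan for Theorem \ref{key} is as follows. We replace the rows in $U$ by their leading vectors at $x=\infty$, in well-chosen coordinates. The missing residue class then forces linear relations in a space of dimension $w$, and we bound that dimension in two ways.

The degree of a rational function is the degree of its numerator minus that of its denominator. The degree of a vector is the largest degree of its entries. Choose $r$ coordinates such that the projection $\gamma_0$ onto them maps the $K$-span of $U$ isomorphically to $K^r$. For $g\in GL_r(K)$ put $\gamma(u)=\gamma_0(u)g$, and define
$$L_d:=\Big\{\lim_{x\to\infty}x^{-d}\gamma(u):\ u\in U,\ \deg\gamma(u)\le d\Big\}\subset\C^r,\qquad d\in\Z .$$
Lifting bases of the $L_d$ gives a basis $u_1,\ldots,u_R$ of $U$, where $R=\mu r$. Let $d_i=\deg\gamma(u_i)$, and let $v_i\in L_{d_i}$ be the leading vector of $\gamma(u_i)$. The sum $\sum_id_i$ is the smallest degree sum of any basis of $U$. Indeed, a basis has at most $\sum_{e\le d}\dim L_e$ members of degree at most $d$.

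\begin{lemma}\label{gauge}
The matrix $g$ can be chosen such that, for every linear map $\pi$ defined on $\C^r$,
\begin{equation}\label{dense}
\sum_d\dim\pi(L_d)\ge\mu\dim\pi(\C^r).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi(g)=\sum_id_i-\mu\deg\det g$, which lies in $\frac1r\Z$. We first show that $\Phi\ge0$.

Order the basis so that $d_1\le d_2\le\cdots$. Let $i_k$ be the first index $i$ for which $u_1,\ldots,u_i$ have rank $k$. Semistability gives $i_k-1\le\mu(k-1)$. Hence $d_{\lceil s\rceil}\ge d_{i_k}$ for $\mu(k-1)<s\le\mu k$. Integrating over $0<s\le R$ gives
$$\sum_id_i\ge\mu\sum_{k=1}^rd_{i_k}\ge\mu\deg\det\big(\gamma(u_{i_k})\big)_k\ge\mu\deg\det g .$$
The last step holds because $\det(\gamma_0(u_{i_k}))_k$ is a nonzero polynomial. So $\Phi$ attains a minimum, and we let $g$ be a minimizer.

Let $Z=\ker\pi$. After a constant change of coordinates, $Z$ is spanned by the first $\dim Z$ unit vectors. Choose the $u_i$ so that, for each $d$, their leading vectors include a basis of $L_d\cap Z$. Now divide the first $\dim Z$ coordinates by $x$. No degree increases, and the degree of $\gamma(u_i)$ drops whenever $v_i\in Z$. Also $\deg\det g$ drops by $\dim Z$. By minimality,
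$$\sum_d\dim(L_d\cap Z)\le\mu\dim Z .$$
Subtracting this from $\sum_d\dim L_d=\mu r$ gives \eqref{dense}.
\end{proof}

We fix this $g$. Taking for $\pi$ the quotient by $\sum_dL_d$ shows that the $L_d$ span $\C^r$. Put
$$E_e:=L_e+L_{e-1}+\cdots+L_{e-N+1},\qquad e\in\Z .$$

\begin{lemma}\label{spread}
$\sum_e\dim E_e\le r(D+N)$.
\end{lemma}

\begin{proof}
Suppose that $(v_i)_{i\in I}$ is a basis of $\C^r$. Then
$$\sum_{i\in I}d_i=\deg\det\big(\gamma(u_i)\big)_{i\in I}=\deg\det g+\deg\det\big(\gamma_0(u_i)\big)_{i\in I},$$
and the last term lies between $0$ and $rD$. Select such a basis greedily by increasing degree, with degrees $l_1,\ldots,l_r$. Select another by decreasing degree, with degrees $h_1,\ldots,h_r$. Then $\sum_k(h_k-l_k)\le rD$.

The space $E_e$ lies in both $\sum_{d\le e}L_d$ and $\sum_{d>e-N}L_d$, and these two spaces together span $\C^r$. Therefore
\begin{align*}
\dim E_e&\le\#\{k:l_k\le e\}+\#\{k:h_k>e-N\}-r\\
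&=\#\{k:l_k\le e\}-\#\{k:h_k+N\le e\}.
\end{align*}
The sum of the right-hand side over $e\in\Z$ is $\sum_k(h_k+N-l_k)$.
\end{proof}

We now use the residue classes. Let $\omega=\exp(2\pi\mathrm i/\sigma)$.

\begin{lemma}\label{module}
There are a complex vector space $T$ of dimension $w$, an endomorphism $y$ of $T$ with $y^N=0$, and linear maps $a_0,\ldots,a_m:\C^r\to T$ with the following properties. With $\Lambda_l:=(\omega^l-y)(1-y)^{-1}$,
\begin{equation}\label{relation}
a_0(v)=\sum_{l=1}^m\Lambda_l^d\,a_l(v)\qquad\text{for all }d\in\Z,\ v\in L_d .
\end{equation}
Moreover, the space $T^0:=\sum_ky^ka_0(\C^r)$ has dimension at least $w/m$.
\end{lemma}

\begin{proof}
Let $p\mapsto\hat p$ be the linear map $\C[x]\to\C[t]$ that sends $(x)_k$ to $t^k$, and write $\partial=d/dt$. Since $x(x)_k=(x)_{k+1}-k(x)_k$, multiplication by $x$ corresponds to the operator $t(1-\partial)$. Substituting $\omega^lt$ for $t$ gives, for all polynomials $s$ and $p$,
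\begin{equation}\label{hat}
\widehat{sp}\,(\omega^lt)=s(X_l)\big[\hat p(\omega^lt)\big],\qquad X_l:=t(\omega^l-\partial).
\end{equation}
Put $h_{i,l}(t):=t^{-d_i}\hat u_i(\omega^lt)\in\C(t)^w$ for $l\in\Z/\sigma\Z$. Let $\sum_{l=0}^m\theta_l\zeta^l$ be the product of the factors $\zeta-\omega^c$, where $c$ runs through the $m$ residue classes of $J$. Then $\theta_0\ne0$ and $\theta_m=1$. Since $\hat u_i$ contains only powers $t^j$ with $j\in J$,
\begin{equation}\label{classes}
\sum_{l=0}^m\theta_l\,h_{i,l+l'}=0\qquad\text{for all }i,\ l' .
\end{equation}

\emph{The space $T$.} Let $\mathcal O\subset\C(t)$ be the ring of functions of degree at most $0$. It is a discrete valuation ring with maximal ideal $t^{-1}\mathcal O$ and residue field $\C$, and $\partial\mathcal O\subset t^{-1}\mathcal O$. Let $\mathcal L$ be the $\mathcal O$-module generated by all $\partial^kh_{i,l}$ with $0\le k<N$.

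The vector $h_{i,l}$ is annihilated by $\prod_{j\in J}(t\partial+d_i-j)$. This operator is $t^N\partial^N$ plus a constant combination of the $t^k\partial^k$ with $k<N$. Hence $\partial^Nh_{i,l}\in t^{-1}\mathcal L$, and $\partial\mathcal L\subset\mathcal L$.

The $\C(t)$-span of $\mathcal L$ is therefore closed under $\partial$. Differentiate the vectors of its reduced echelon basis. The derivatives lie in the span and vanish in all pivot positions, so they are zero. Thus the span has a basis of constant vectors. If it were a proper subspace of $\C(t)^w$, some constant $\chi\ne0$ would annihilate all $\hat u_i$, and hence $U$. This is excluded, so $\mathcal L$ is free of rank $w$.

We put $T=\mathcal L/t^{-1}\mathcal L$ and denote classes in $T$ by a bar. For $h\in\mathcal L$ and $e\in\Z$ we have $\partial(t^eh)\equiv t^e\partial h$ modulo $t^{e-1}\mathcal L$. So $\partial$ induces an endomorphism $y$ of $T$, and $y^N=0$. Identify each $t^e\mathcal L/t^{e-1}\mathcal L$ with $T$. Then $X_l$ maps $t^e\mathcal L$ into $t^{e+1}\mathcal L$ and induces $\omega^l-y$.

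\emph{The maps $a_l$.} We claim that
$$b_l(v_i):=(\omega^l-y)^{-d_i}\,\bar h_{i,l}$$
defines a linear map $b_l:\C^r\to T$. As the $v_i$ span $\C^r$, it suffices to check that constant relations $\sum_i\xi_iv_i=0$ are respected.

Given such a relation, the vector $\sum_i\xi_ix^{-d_i}\gamma(u_i)$ has negative degree. Choose $I$ such that $(v_i)_{i\in I}$ is a basis. The matrix with rows $x^{-d_i}\gamma(u_i)$, $i\in I$, has an invertible limit at infinity. Our vector is therefore a combination of these rows with coefficients of negative degree. Subtract this combination, and multiply by a monic polynomial of large degree $e$ that clears all denominators. This gives
$$\sum_is_iu_i=0,\qquad s_i\in\C[x],\qquad s_i=\xi_ix^{e-d_i}+\text{lower terms}.$$
By \eqref{hat}, $\sum_is_i(X_l)[t^{d_i}h_{i,l}]=0$. Modulo $t^{e-1}\mathcal L$ this reads
$$\sum_i\xi_i(\omega^l-y)^{e-d_i}\bar h_{i,l}=0 .$$
Since $\omega^l-y$ is invertible, the claim follows.

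By \eqref{classes}, $\sum_{l=0}^m\theta_l(\omega^l-y)^db_l(v)=0$ for $v\in L_d$. So \eqref{relation} holds with $a_0=b_0$ and $a_l=-(\theta_l/\theta_0)b_l$ for $l\ge1$.

\emph{The dimension of $T^0$.} Let $T^l$ be the span of the $y^k\bar h_{i,l}$ over all $i$ and $k$. For $l=0$ this is the space in the statement. The substitution $t\mapsto\omega t$ sends $h_{i,l}$ to a multiple of $h_{i,l+1}$ and commutes with $\partial$ up to a constant factor. It therefore induces an automorphism of $T$ that maps $T^l$ onto $T^{l+1}$. By \eqref{classes}, $T=T^0+\cdots+T^{m-1}$. Hence $w\le m\dim T^0$.
\end{proof}

The next lemma is the first assertion of Theorem \ref{key}.

\begin{lemma}\label{count}
$\mu w\le m^2\beta^{m-1}\,r(D+N)$.
\end{lemma}

\begin{proof}
Let $\eta=(1-y)^{-1}$, so that $\Lambda_l=1+(\omega^l-1)\eta$. Since $1\le l\le m<\sigma$, this polynomial in $\eta$ has degree exactly one. Define
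$$T_k:=\sum_{j=0}^k\eta^ja_0(\C^r),\qquad T_{-1}:=0 .$$
Because $y^N=0$, we have $T_{N-1}=T^0$. Let $\pi_k:\C^r\to T_k/T_{k-1}$ be the surjection that sends $v$ to the class of $\eta^ka_0(v)$.

Every $k$ with $0\le k<N\le\beta^m$ has an expansion $k=k_1+\cdots+k_m$ in base $\beta$, with $k_l\in\beta^{l-1}\{0,\ldots,\beta-1\}$. The operator $\Psi_k:=\prod_l\Lambda_l^{k_l}$ is a polynomial in $\eta$ of degree exactly $k$. For $e\in\Z$ consider
$$S_e:=\sum_{k=0}^{N-1}\Psi_k\,a_0(L_{e-k}).$$
The $k$-th summand lies in $T_k$, and its image in $T_k/T_{k-1}$ is $\pi_k(L_{e-k})$. Hence $\dim S_e\ge\sum_k\dim\pi_k(L_{e-k})$. Summing over $e$ and applying \eqref{dense} to each $\pi_k$, we obtain
$$\sum_e\dim S_e\ge\mu\sum_{k=0}^{N-1}\dim(T_k/T_{k-1})=\mu\dim T^0\ge\frac{\mu w}m .$$
On the other hand, \eqref{relation} gives
$$S_e\subset\sum_{l=1}^m\sum_{k=0}^{N-1}\Psi_k\Lambda_l^{e-k}\,a_l(E_e).$$
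For fixed $e$ and $l$, the operator
$$\Psi_k\Lambda_l^{e-k}=\Lambda_l^e\prod_{j\ne l}(\Lambda_j\Lambda_l^{-1})^{k_j}$$
does not involve $k_l$, so it takes at most $\beta^{m-1}$ values. Thus $\dim S_e\le m\beta^{m-1}\dim E_e$, and Lemma \ref{spread} finishes the proof.
\end{proof}

The second assertion of Theorem \ref{key} does not involve $N$ or $D$.

\begin{lemma}\label{wronski}
If $m=1$ and $\mu>r$, then $w\le r(2r-1)$.
\end{lemma}

\begin{proof}
Here $T=T^0$. Also $\Lambda_1=\omega e^Y$, where $Y=(1-\omega^{-1})y+\cdots$ is nilpotent and $\C[Y]=\C[y]$. So $T=\sum_kY^ka_0(\C^r)$, and it suffices to prove that $Y^{2r-1}=0$.

Suppose instead that $Y^k\ne0=Y^{k+1}$ with $k\ge2r-1$. Choose a linear form $\ell$ on $T$ that does not vanish on $Y^ka_0(\C^r)$. For $v\in\C^r$ define the polynomials
$$p_v(s)=\ell\big(e^{sY}a_0(v)\big),\qquad q_v(s)=\ell\big(e^{sY}a_1(v)\big).$$
They form spaces $\mathcal Y_0$ and $\mathcal Y_1$ of dimension at most $r$. By \eqref{relation},
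\begin{equation}\label{translate}
p_v(s)=\omega^dq_v(s+d),\qquad v\in L_d .
\end{equation}

\emph{P\'olya's condition.} List the degrees that occur in $\mathcal Y_0$, followed by those that occur in $\mathcal Y_1$. The list has at most $2r$ entries, none exceeds $k$, and $k$ occurs in $\mathcal Y_0$. For $j\ge0$ let $\psi(j)$ be the number of entries below $j$, minus $j$. Then $\psi(j)\le0=\psi(0)$ for $j>k$. So $\psi$ attains its maximum at some $j\le k$.

Replace $\ell$ by $\ell\circ Y^j$, which differentiates all polynomials $j$ times. Then \eqref{translate} still holds, and $\mathcal Y_0$ is still nonzero. Since $\psi(j+e+1)\le\psi(j)$, the new list satisfies
\begin{equation}\label{polya}
\#\{\text{entries}\le e\}\le e+1\qquad\text{for all }e\ge0 .
\end{equation}
Take monic bases of the new spaces $\mathcal Y_0$ and $\mathcal Y_1$, with distinct degrees $\nu_1,\ldots,\nu_p$ and $\nu'_1,\ldots,\nu'_q$ respectively. Here $p\ge1$ and $q\le r$.

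\emph{A nonzero Wronskian.} The polynomials $(s+1)^{\nu_i}$ and $s^{\nu'_j}$ are linearly independent. Otherwise some real polynomial $h\ne0$, say of degree $e$, is a combination of each of the two families. By \eqref{polya}, at most $e+1$ of the $2e+2$ numbers $h^{(j)}(-1)$ and $h^{(j)}(0)$, $0\le j\le e$, are nonzero.

Let $\epsilon_j$ be the number of endpoints of $[-1,0]$ at which $h^{(j)}$ vanishes, and let $n_j$ be its number of distinct zeros in $[-1,0]$. Rolle's theorem gives $n_0\ge\epsilon_0$ and $n_j\ge n_{j-1}-1+\epsilon_j$. Since $n_e=0$, we get $\sum_j\epsilon_j\le e$. So at least $e+2$ of the numbers are nonzero, a contradiction.

Let $\mathcal W(s,s')$ be the determinant of order $p+q$ whose columns contain the derivatives of orders $0,\ldots,p+q-1$ of the basis polynomials. Those of $\mathcal Y_0$ are evaluated at $s$ and those of $\mathcal Y_1$ at $s'$. Let $\mathcal W_0$ be the same determinant for the monomials $s^{\nu_i}$ and $(s')^{\nu'_j}$. Then $\mathcal W_0(s+1,s)$ is the Wronskian of the independent polynomials above. So $\mathcal W_0\ne0$, and $\mathcal W_0$ is the top homogeneous part of $\mathcal W$.

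\emph{Counting zeros.} Let $\delta_d=\dim\{p_v:v\in L_d\}$. By \eqref{dense}, $\sum_d\delta_d\ge\mu p$. By \eqref{translate}, constant column operations make $\delta_d$ columns vanish on the line $s'=s+d$. Hence $\prod_d(s'-s-d)^{\delta_d}$ divides $\mathcal W$. Passing to top homogeneous parts, $\mathcal W_0(s,1)$ has a zero of order at least $\mu p$ at $s=1$.

Expand $\mathcal W_0(s,1)$ along its first $p$ columns. Each term is a multiple of $s^{\sum_i\nu_i-\sum_{j\in I}j}$, where $I$ is a $p$-element subset of $\{0,\ldots,p+q-1\}$. These exponents lie in an interval of length $pq$, so the zero has order at most $pq$. Thus $\mu\le q\le r$, contrary to the hypothesis.
\end{proof}

Finally we return to the notation of Section 3.

\begin{lemma}\label{regular}
The polynomial $\det C$ in $\phi_1,\ldots,\phi_n$ is not identically zero.
\end{lemma}

\begin{proof}
A null vector of $C$ is a nontrivial combination of the functions $z^kF_j(z)$ in the first group. Write it as $\sum_lp_l(z)f(z+l\sigma)$. The polynomials $p_l$ are not all zero, because $F_j$ contains $f(z+j\sigma)$ with coefficient $\sigma^{-j}$. The polynomial $\sum_lp_l(z)(z+\phi)_{l\sigma}$ has degree less than $\rho$ in $z$, and it vanishes identically in $z$ for $\phi=\phi_1,\ldots,\phi_n$.

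Suppose that $\det C\equiv0$. Fix algebraically independent $b_1,\ldots,b_n\in\C$, and take a null vector over $\C(\varepsilon)$ for $\phi_i=b_i/\varepsilon$. Substitute $z=s/\varepsilon$ and $\phi=b/\varepsilon$, and rescale. This gives $q_l\in\C[s,\varepsilon]$, not all divisible by $\varepsilon$, such that
$$\sum_lq_l(s,\varepsilon)\prod_{k=0}^{l\sigma-1}(s+b+k\varepsilon)$$
has degree less than $\rho$ in $s$ and vanishes for $b=b_1,\ldots,b_n$. Write
$$\sum_lq_l(s,\varepsilon)\,x^{l\sigma}=H_0(s,x)+\varepsilon H_1(s,x)+\cdots,$$
so that $H_0,H_1\in\C[s,x^\sigma]$ and $H_0\ne0$. We have
$$\prod_{k=0}^{j-1}(x+k\varepsilon)=x^j+\tfrac12\varepsilon\,x\,\partial_x^2x^j+O(\varepsilon^2).$$
Therefore
\begin{equation}\label{lines}
H_0=0\quad\text{and}\quad H_1+\tfrac12x\,\partial_x^2H_0=0\qquad\text{on each line }x=s+b_i .
\end{equation}

Define the weight of a polynomial $H(s,x)\neq0$ as the degree in $s$ of $H(s,s+b)$, with $b$ an indeterminate. Weights add under multiplication, and $H_0$ has weight less than $\rho$. By \eqref{lines},
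$$H_0=\tilde H\,\Pi,\qquad \Pi:=\prod_{i=1}^n\big(x^\sigma-(s+b_i)^\sigma\big),\qquad 0\ne\tilde H\in\C[s,x^\sigma].$$
Each factor of $\Pi$ has weight $\sigma-1$. So $\tilde H$ has weight less than $\rho-n(\sigma-1)=(n-1)(\sigma-1)$.

Fix $i$. For $j\ne i$ and $\zeta^\sigma=1$ with $\zeta\ne1$, let $s$ solve $s+b_i=\zeta(s+b_j)$, and put $x=s+b_i$. Then $x\ne0$, and the $(n-1)(\sigma-1)$ values of $s$ obtained in this way are distinct. The point $(s,x)$ lies on the $i$-th line and $(s,x/\zeta)$ lies on the $j$-th.

In passing from the first point to the second, $H_1$ is unchanged, while $x\,\partial_x^2H_0$ is multiplied by $\zeta$. Hence \eqref{lines} forces $\partial_x^2H_0(s,x)=0$. Exactly two factors of $\Pi$ vanish at $(s,x)$, each with a simple zero in $x$. It follows that $\tilde H(s,x)=0$.

So $\tilde H(s,s+b_i)$ has $(n-1)(\sigma-1)$ distinct zeros and smaller degree, and it vanishes identically. This holds for every $i$, so $\Pi$ divides $\tilde H$. The weight of $\tilde H$ is then at least $n(\sigma-1)$, a contradiction.
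\end{proof}

\end{document}
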